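# The Exact Bias–Variance Frontier of Model-based Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solving the Bellman equation of an estimated model gives a biased value function. We determine how much of this bias can be removed with $n$ samples per state, and at what cost in mean square error. For discount factor $\gamma$, the least worst-case bias is $\rho^n$, where $\rho=(1-\sqrt{1-\gamma})/(1+\sqrt{1-\gamma})$, up to a polynomial factor that does not depend on the number of states. For every fixed state space we also find the exact trade-off between the exponents of the bias and of the error. It has a phase transition at $\gamma=8/9$. Up to this value, an operator shift of size $O(1/n)$ attains the optimal bias exponent. Above it, that exponent forces an exponentially large error, and the best exponent compatible with bounded error is asymptotic to $8(1-\gamma)$ as $\gamma\to1$.

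## 1. Introduction

Model-based reinforcement learning evaluates a policy by fitting a model to observed transitions and computing the value of the policy in that model. The second step is nonlinear, so it turns an unbiased model into a biased value. This paper asks how much of the bias is unavoidable.

Fix a policy in a discounted Markov decision process with finite state space $\mathbb S$ and discount factor $\gamma\in(0,1)$. Let $P$ and $b$ be the transition matrix and reward vector of the policy, and let $H=1/(1-\gamma)$. The value function solves
$$Av=b,\qquad A=I-\gamma P .$$
Given the empirical matrix $\hat P$ built from $n$ samples per state, the naive estimate is $\hat v=\hat A^{-1}b$, where $\hat A=I-\gamma\hat P$. Its bias is of order $1/n$ [4].

Operator shifting replaces $\hat A^{-1}$ by $\hat A^{-1}-\hat K$ for a matrix $\hat K$ computed from the data. Etter and Ying introduced it for noisy linear systems [2, 3]. Tang, Ying and Zhu [1] applied it to policy evaluation, taking $\hat K$ proportional to $\hat A^{-1}$ and analyzing the factor by a second-order expansion. We allow arbitrary shifts, and our lower bounds cover all estimators.

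**Contributions.** We make no reversibility, mixing or sparsity assumption on $P$.

- We find the exact frontier between the decay exponent of the bias and the growth exponent of the root mean square error (Theorem 2.1).
- We identify the smallest bias exponent available at no first-order cost in error, and locate its phase transition at $\gamma=8/9$ (Corollary 2.2).
- We determine the least possible bias for all $n$ and $\gamma$, up to a factor polynomial in $nH$ and independent of $|\mathbb S|$ (Theorem 2.3).

**Related work.** Mannor et al. [4] approximate the bias of $\hat v$ to second order. Grünewälder and Obermayer [5] derive the optimal unbiased value estimator from complete trajectories, in which a state may be sampled arbitrarily often. For a fixed sample size, jackknife and bootstrap corrections of order $r$ reduce the bias of a smooth binomial functional to $O(n^{-r})$ [6].

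The best general bound we know for the present problem comes from the Neumann series. The data give $n$ independent unbiased copies of $P$, whose products estimate $\sum_{m\le n}\gamma^mP^m$ without bias. This leaves a bias of at most $H\gamma^{n+1}$. Chebyshev polynomials accelerate such series for reversible chains [7], but no polynomial in the matrix $P$ does so in general (Remark 2.4).

Estimating a polynomial approximation without bias is an established method, and its variance is known to be an obstacle [8, 9]. Related coefficient bounds appear in [10], and the three-lines theorem is used for bias–variance trade-offs in [11]. We also borrow Trefethen's Euclidean degree [12]. The proof of Theorem 2.3 draws on the low-degree approximation of the AND function [13] and on products of phases and Grover-type operators, as in quantum mean estimation [14]. Its sharp exponent uses a theorem of Heinävaara [15].

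**Contents.** Section 2 states the results. Section 3 constructs the estimators and tabulates the exponents. The proofs are in Section 4.

## 2. Operator Shifting for Bias Removal

### 2.1. Problem setup.

Let $N=|\mathbb S|\ge2$, and let $p_i$ be row $i$ of $P$. We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm.

**Assumption 1.** For each state $i$ we observe $n$ next states drawn from $p_i$. All draws are independent, and $\hat P$ is the matrix of empirical frequencies. The reward vector $b$ is known.

For an estimator $\tilde v$, define
$$\mathrm{Bias}(\tilde v)=\sup_{P,\ \|b\|\le1}\|\mathbb E\tilde v-v\|,\qquad 
\mathrm{RMSE}(\tilde v)=\sup_{P,\ \|b\|\le1}\big(\mathbb E\|\tilde v-v\|^2\big)^{1/2}.$$
Our estimators have the form $\tilde v=\tilde Gb$, where $\tilde G=\hat A^{-1}-\hat K$ depends only on $\hat P$. Their bias is therefore unchanged if $b$ is replaced by an independent unbiased estimate.

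The results are expressed through
$$\rho=\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}}=e^{-\theta},\qquad\text{so that}\qquad \cosh^2\frac\theta2=\frac1\gamma,\tag{2.1}$$
and, for $0\le\sigma\le1$,
$$\psi(\sigma)=\sup_{y\ge0}\,(\sigma y-\log\cosh y)=\sum_{r\ge1}\frac{\sigma^{2r}}{2r(2r-1)}.\tag{2.2}$$
We have $\psi(1)=\log2$ and $\theta\ge2/\sqrt H$, with $\theta\sim2/\sqrt H$ as $\gamma\to1$.

### 2.2. The bias–variance frontier.

**Theorem 2.1.** *Fix $N\ge2$, $\gamma\in(0,1)$ and $\sigma\in(0,1]$, and let $n\to\infty$.*

*(a) Every sequence of estimators with $\mathrm{Bias}\le e^{-\sigma\theta n+o(n)}$ satisfies*
$$1+\mathrm{RMSE}\ \ge\ e^{(\psi(\sigma)-\sigma\theta)n-o(n)}.$$

*(b) The matrix $\tilde G$ of Algorithm 1 satisfies, uniformly over $P$ and over all samples,*
$$\|\mathbb E\tilde G-A^{-1}\|\le e^{-\sigma\theta n+o(n)},\qquad \|\tilde G\|\le e^{(\psi(\sigma)-\sigma\theta)_+\,n+o(n)}.$$

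*(c) If $\psi(\sigma)<\sigma\theta$, then for all large $n$ and all samples, $\|\tilde G-\hat A^{-1}\|\le C/n$. The constant $C$ depends only on $N$ and $\gamma$.*

In case (c), the root mean square errors of $\tilde v$ and $\hat v$ differ by at most $C/n$ on every instance with $\|b\|\le1$. The two estimators thus have the same error at the leading order $n^{-1/2}$.

Let $\sigma^*$ be the largest $\sigma\in(0,1]$ with $\psi(\sigma)\le\sigma\theta$.

**Corollary 2.2.** *Every sequence of estimators with $\mathrm{RMSE}\le e^{o(n)}$ has $\mathrm{Bias}\ge e^{-\sigma^*\theta n-o(n)}$. An operator shift with $\|\hat K\|=O(1/n)$ attains this exponent. Moreover, $\sigma^*=1$ if and only if $\gamma\le8/9$, and $\sigma^*\theta\sim8(1-\gamma)$ as $\gamma\to1$.*

### 2.3. Lower and upper bounds for all state spaces.

The exponents above do not involve $N$, but the $o(n)$ terms do. This leaves open whether the least bias deteriorates when there are many states and few samples of each. It does not.

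**Theorem 2.3.** *There is an absolute constant $C$ such that, for all $N\ge2$, $n\ge1$ and $\gamma\in(0,1)$,*
$$\gamma H\rho^n\ \le\ \inf_{\tilde v}\mathrm{Bias}(\tilde v)\ \le\ (2nH)^C\rho^n .$$
*Algorithm 2 attains the upper bound.*

For long horizons the least bias is therefore about $e^{-2n/\sqrt H}$, compared with $e^{-n/H}$ for the Neumann series.

**Remark 2.4.** Let $P$ be a directed cycle of length $N$, and let $q$ be a univariate polynomial of degree $n$. The entries of $q(P)$ vanish beyond $n$ steps, so $\|q(P)-A^{-1}\|\ge\sum_{n<m<N}\gamma^m$. Hence no polynomial in the matrix $P$ beats the rate $\gamma^n$ uniformly in $N$. Our estimators use polynomials in the individual entries of $P$.

## 3. Algorithms

### 3.1. Construction of the shifts.

Let $\alpha=n\hat P$ be the matrix of counts. Every polynomial $q$ of degree at most $n$ in each row of $P$ has an unbiased estimator $\mathcal Uq$. It is obtained by substituting, in each row,
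$$\prod_jP_{ij}^{a_j}\ \longmapsto\ \frac{\prod_j(\alpha_{ij})_{a_j}}{(n)_{\sum_j a_j}},$$
where $(x)_a$ is the falling factorial. By completeness of the multinomial family, no other function of $\alpha$ is unbiased for $q$.

**Harmonic truncation.** Write $P_{ij}=x_{ij}^2$, with each $x_i$ on the unit sphere of $\mathbb R^N$, and regard $f=(I-\gamma P)^{-1}$ as a function of $x_1,\dots,x_N$. For $l\in\mathbb Z_{\ge0}^N$, let $f_l$ be the component of $f$ that is a spherical harmonic of degree $2l_i$ in each $x_i$.

The function $f$ is even in every coordinate. So there are no components of odd degree, and $f_l$ is a polynomial in $P$ of degree at most $l_i$ in row $i$. Let $|l|$ denote the Euclidean norm.

> **Algorithm 1.** Given $\sigma\in(0,1]$, return $\displaystyle\tilde G=\sum_{|l|\le\sigma n}\mathcal Uf_l$.

**Degree reduction in each row.** Treat the entries of a row $p$ as free variables, and write $p(f)=\sum_xp_xf(x)$. For $k\ge1$, let $q_k$ be the orthogonal projection, in $\ell^2(\{0,\dots,k-1\})$, of the indicator of the point $k-1$ onto the polynomials of degree less than $n$. Put
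$$q_k(j)=\sum_{r<\min(n,k)}c_{k,r}\binom jr,\qquad e_k=\mathbf 1_{\{k-1\}}-q_k,\qquad \varepsilon_k=\|e_k\|_2\le1 .$$
A set $J\subseteq\{1,\dots,k-1\}$ divides $\{1,\dots,k\}$ into $|J|+1$ consecutive blocks, with a cut after each element of $J$. Define
$$\ell(f_1,\dots,f_k)=\sum_{|J|<n}c_{k,|J|}\prod_{\text{blocks }B}p\Big(\prod_{t\in B}f_t\Big).\tag{3.1}$$

Let $\mathcal L$ send $p(f_1)\cdots p(f_k)$ to the average of (3.1) over all orderings of the $f_t$, and let $\mathcal L1=1$. The average is symmetric and multilinear, so this defines a linear map on polynomials in $p$. Its output has degree at most $n$. Write $\mathcal L_i$ for its action on row $i$. These operators commute.

> **Algorithm 2.** Set $K=\lfloor n\log\rho/\log\gamma\rfloor$. If $(3K)^8\rho^{n/10}>1/2$, return $0$. Otherwise return
> $$\tilde G=\mathcal U\Big[\Big(\prod_i\mathcal L_i\Big)\sum_{m=0}^K\gamma^mP^m\Big].$$

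Both constructions are explicit, but we make no claim about their running time. Algorithm 2 controls only the bias. We do not know whether the whole frontier of Theorem 2.1 can be attained uniformly in $N$.

### 3.2. Numerical values.

The table evaluates the exponents per sample from (2.1) and (2.2).

| $\gamma$ | Neumann bias, $\log(1/\gamma)$ | Best bias with bounded error, $\sigma^*\theta$ | Best bias, $\theta$ | RMSE growth at the best bias |
|---|---|---|---|---|
| 0.5 | 0.693 | 1.763 | 1.763 | 0 |
| 0.8 | 0.223 | 0.962 | 0.962 | 0 |
| 0.9 | 0.105 | 0.644 | 0.655 | 0.038 |
| 0.99 | 0.010 | 0.078 | 0.201 | 0.492 |

## 4. Proofs

### 4.1. Proof of the lower bounds.

Let state 1 have reward $1$. It stays put with probability $z$ and otherwise moves to state 2. Let all other states be absorbing, with reward $-1$. Then
$$v_1=\frac2{1-\gamma z}-H .$$
For any estimator with finite bias,
$$Q(z):=\mathbb E\tilde v_1=\sum_k\binom nkz^k(1-z)^{n-k}d_k,$$
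where $d_k$ is the mean of $\tilde v_1$ given $k$ observed self-transitions at state 1.

**Lower bound in Theorem 2.3.** By a formula of Chebyshev [16], for $a>1$ the best uniform approximation of $1/(a-x)$ on $[-1,1]$ by polynomials of degree at most $n$ has error $(a-\sqrt{a^2-1})^n/(a^2-1)$. Take $x=2z-1$ and $a=2/\gamma-1$. Then $a-\sqrt{a^2-1}=\rho$, and
$$\sup_{0\le z\le1}|Q(z)-v_1|\ge\frac4\gamma\cdot\frac{\gamma^2\rho^n}{4(1-\gamma)}=\gamma H\rho^n.\qquad\square$$

**Theorem 2.1(a).** Let $M=\mathrm{RMSE}+H$, so that $\mathbb E|\tilde v_1|\le M$ for every value of the parameter. For complex $z$, apply this at the parameter $|z|/(|z|+|1-z|)$ to obtain
$$|Q(z)|\le M(|z|+|1-z|)^n .$$
Put $z=\cos^2(t/2)$, so that $|z|+|1-z|=\cosh(\operatorname{Im}t)$. Consider the entire periodic function
$$g(t)=(1-\gamma z)(Q(z)+H)-2 .$$
It satisfies $|g|\le\mathrm{Bias}$ on the real line and $|g|\le C_yM\cosh^ny$ on the line $\operatorname{Im}t=y$. By (2.1), $g(\mathrm i\theta)=-2$. For $y>\theta$, the three-lines theorem gives
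$$2\le \mathrm{Bias}^{\,1-\theta/y}\,(C_yM\cosh^ny)^{\theta/y}.$$
Hence
$$\liminf_n\frac{\log M}n\ge\sigma(y-\theta)-\log\cosh y .$$
This also holds for $0\le y\le\theta$, since $M\ge1$. Taking the supremum over $y$ proves (a). The argument applies along any subsequence. $\square$

### 4.2. Proof of Theorem 2.1(b), (c) and Corollary 2.2.

We first show that the components $f_l$ decay like $e^{-\theta|l|}$, and then bound the size of their unbiased estimators. Constants in this subsection may depend on $N$ and $\gamma$. We write $\|q\|_\infty$ for the supremum of $q$ over stochastic matrices, and treat matrix-valued polynomials entrywise.

**Lemma 4.1.** *Let $P$ be a complex matrix whose rows sum to one, with $\|p_i\|_1=\cosh y_i$. If $|y|<\theta$, then $I-\gamma P$ is invertible.*

*Proof.* Suppose $\mu^\top=\gamma\mu^\top P$ with $\|\mu\|_1=1$. Multiplying by the all-ones vector gives $\sum_i\mu_i=0$, so $|\mu_i|\le1/2$ for every $i$. The power series of $\cosh$ shows that $\sum_i(\cosh y_i-1)\le\cosh|y|-1$. Therefore
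$$\frac1\gamma\le\sum_i|\mu_i|\cosh y_i\le1+\frac{\cosh|y|-1}2<\cosh^2\frac\theta2=\frac1\gamma,$$
a contradiction. $\square$

**Lemma 4.2.** *For every $\theta'<\theta$ there is $C_{\theta'}$ such that $\|f_l\|_\infty\le C_{\theta'}e^{-\theta'|l|}$ for all $l$. In particular, $f=\sum_lf_l$ uniformly.*

*Proof.* Let $Z_r$ be the zonal kernel of degree $r$, which satisfies $|Z_r|\le(r+1)^N$. With $x_i'$ independent and uniform on the sphere,
$$f_l(x)=\mathbb E\Big[f(x')\prod_iZ_{2l_i}(x_i\cdot x_i')\Big].$$
Write $x_i'=x_i\cos t_i+\xi_i\sin t_i$, where $\xi_i$ is a uniform unit vector orthogonal to $x_i$ and independent of $t_i$. Let $F(t)$ be the average of $f(x')$ over the $\xi_i$. It is even and $\pi$-periodic in each variable, so
$$F(t)=\sum_{m\in\mathbb Z_{\ge0}^N}F_m\prod_i\cos(2m_it_i).$$

For complex $t_i$, the squared coordinates of $x_i'$ have sum $1$ and absolute sum $\cosh(2\operatorname{Im}t_i)$. Fix a positive $\theta''\in(\theta',\theta)$. By Lemma 4.1 and compactness, $F$ is analytic and bounded on $|2\operatorname{Im}t|\le\theta''$, uniformly in $x$. Shifting the contour parallel to $m$ gives $\|F_m\|\le Ce^{-\theta''|m|}$.

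The function $\cos(2m_it_i)$ is a polynomial of degree $2m_i$ in $x_i\cdot x_i'$, so it is orthogonal to $Z_{2l_i}$ when $m_i<l_i$. Only indices $m\ge l$ contribute, and
$$\|f_l\|_\infty\le C\prod_i(2l_i+1)^N\sum_{m\ge l}e^{-\theta''|m|}\le C_{\theta'}e^{-\theta'|l|}.\qquad\square$$

**Lemma 4.3.** *Let $q$ have degree at most $l_i$ in row $i$, where $|l|\le n$. For every sample,*
$$|\mathcal Uq|\le(n+1)^{N^2}e^{n\psi(|l|/n)}\|q\|_\infty .\tag{4.1}$$
*There is also a constant $C_N$ such that, if $C_N|l|^4\le n/2$,*
$$|\mathcal Uq-q(\hat P)|\le2C_N|l|^4\|q\|_\infty/n .\tag{4.2}$$

*Proof.* First consider a single row and a polynomial of degree at most $l$. We need the following growth bound, which is known [17]: if $p$ is complex, $\sum_jp_j=1$ and $\|p\|_1=\cosh y$ with $y\ge0$, then
$$|q(p)|\le e^{ly}\|q\|_\infty .$$
To see this, let $x$ be a coordinatewise square root of $p$. Since $\sum_jx_j^2=1$, we can write $x=u\cos t+\xi\sin t$ with $u,\xi$ real and orthonormal and $t=\mathrm iy/2$. Along this curve, $q$ is a trigonometric polynomial in $t$ of degree at most $2l$, bounded by $\|q\|_\infty$ for real $t$. The maximum principle gives the bound.

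Unbiasedness and homogeneity give
$$\sum_\alpha\mathcal Uq(\alpha)\binom n\alpha z^\alpha=\Big(\sum_jz_j\Big)^nq\Big(\frac z{\sum_jz_j}\Big).$$
When $\|z\|_1=1$, the right side has modulus at most
$$\|q\|_\infty\sup_{y\ge0}\frac{e^{ly}}{\cosh^ny}=\|q\|_\infty e^{n\psi(l/n)}.$$
Apply Cauchy's estimate on the torus $|z_j|=\alpha_j/n$, together with the standard inequality $\binom n\alpha(\alpha/n)^\alpha\ge(n+1)^{-N}$. This gives $|\mathcal Uq|\le(n+1)^Ne^{n\psi(l/n)}\|q\|_\infty$.

For several rows, apply this bound one row at a time. The series (2.2) shows that $\sum_i\psi(l_i/n)\le\psi(|l|/n)$, and (4.1) follows.

For (4.2), let $\mathcal Bq(P)=\mathbb E\,q(\hat P)$. This operator preserves the bounds on the row degrees. Markov's inequality on a convex body states that $\|\nabla q\|_\infty\le C(\deg q)^2\|q\|_\infty$, with $C$ depending only on the body [18]. Apply it twice, and use Taylor's formula with $\mathbb E\hat P=P$ and $\mathbb E\|\hat P-P\|_F^2\le N/n$. The result is
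$$\|\mathcal Bq-q\|_\infty\le C_N|l|^4\|q\|_\infty/n .$$
So $\mathcal B$ is invertible on this space of polynomials by a geometric series. By uniqueness, $\mathcal Uq=(\mathcal B^{-1}q)(\hat P)$, which gives (4.2). $\square$

**Theorem 2.1(b).** By Lemma 4.2, the bias is at most $\sum_{|l|>\sigma n}\|f_l\|_\infty\le e^{-\sigma\theta n+o(n)}$. For $|l|\le\sigma n$, convexity gives $n\psi(|l|/n)\le|l|\,\psi(\sigma)/\sigma$. Hence, by (4.1),
$$\|\mathcal Uf_l\|\le C_{\theta'}(n+1)^{N^2}\exp\Big(|l|\Big(\frac{\psi(\sigma)}\sigma-\theta'\Big)\Big).\tag{4.3}$$
There are at most $(n+1)^N$ such indices. Summing and letting $\theta'\uparrow\theta$ proves (b). $\square$

**Theorem 2.1(c).** Choose $\theta'$ with $\psi(\sigma)/\sigma<\theta'<\theta$. By (4.3) and Lemma 4.2, the indices with $|l|>n^{1/5}$ contribute $o(1/n)$ to both $\tilde G$ and $\hat A^{-1}=\sum_lf_l(\hat P)$. By (4.2), the remaining indices contribute at most $(C/n)\sum_l|l|^4\|f_l\|_\infty$ to the difference. This sum is finite and does not depend on $\sigma$. $\square$

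**Corollary 2.2.** The ratio $\psi(\sigma)/\sigma$ increases strictly from $0$ to $\log2$. If $\sigma^*<1$, Theorem 2.1(a) excludes every $\sigma\in(\sigma^*,1]$, even along a subsequence. If $\sigma^*=1$, use the bound $\gamma H\rho^n$ from Section 4.1. For attainment, apply (b) and (c) with $\sigma$ increasing to $\sigma^*$ slowly enough.

Next, $\sigma^*=1$ exactly when $\theta\ge\log2$. This is equivalent to $2/\gamma-1=\cosh\theta\ge5/4$, that is, to $\gamma\le8/9$. As $\gamma\to1$, (2.2) gives $\sigma^*\sim2\theta$, and so $\sigma^*\theta\sim2\theta^2\sim8(1-\gamma)$. $\square$

### 4.3. The error in one row.

We turn to the upper bound in Theorem 2.3. From here on, all constants are absolute. Put $\mathcal D=\mathrm{Id}-\mathcal L$. For a function $\varphi$ on $\{0,\dots,k-1\}$, put
$$\mathsf B\varphi(x)=\sum_j\binom{k-1}jx^j(1-x)^{k-1-j}\varphi(j).$$

**Lemma 4.4.** *We have $|\mathsf Be_k|\le\varepsilon_k^2$ on $[0,1]$. For every $\lambda\ge1$,*
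$$\varepsilon_k^2\le2\sqrt k\,\gamma^{-\lambda^2k}\rho^{\lambda n}.\tag{4.4}$$

*Proof.* Let $\varphi_0,\dots,\varphi_{k-1}$ be the orthonormal polynomials on $\{0,\dots,k-1\}$, and let $a_l=\varphi_l(k-1)^2$. Then
$$e_k=\sum_{l\ge n}\varphi_l(k-1)\varphi_l,\qquad \varepsilon_k^2=\sum_{l\ge n}a_l .$$

We use the classical link between $\varphi_l$ and the Legendre polynomial $\mathcal P_l$. The polynomial $\mathsf B\varphi_l$ has degree at most $l$. It is orthogonal on $[0,1]$ to $x^r$ for $r<l$, because $\int_0^1x^r\binom{k-1}jx^j(1-x)^{k-1-j}dx$ is a polynomial of degree $r$ in $j$. Evaluating at $x=1$ shows that
$$\mathsf B\varphi_l(x)=\varphi_l(k-1)\,\mathcal P_l(2x-1).$$
Since $|\mathcal P_l|\le1$ on $[-1,1]$, the first claim follows.

Applying $\mathsf B$ to the indicator of $k-1$ gives $x^{k-1}=\sum_la_l\mathcal P_l(2x-1)$. Take $2x-1=\cosh y$ with $y>0$. All terms are nonnegative, and for $l\ge1$,
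$$\mathcal P_l(\cosh y)\ge4^{-l}\binom{2l}le^{ly}\ge\frac{e^{ly}}{2\sqrt l}.$$
Thus $\varepsilon_k^2\le2\sqrt k\cosh^{2k}(y/2)\,e^{-ny}$. Now set $y=\lambda\theta$, and use (2.1) and the inequality $\cosh(\lambda u)\le(\cosh u)^{\lambda^2}$. $\square$

Fix a probability vector $p$. Let $\Pi$ be the orthogonal projection of $L^2(p)$ onto the constants, and let $R_\omega=I+(\omega-1)\Pi$. This operator is unitary when $|\omega|=1$. With functions acting by multiplication, define
$$\Phi(\omega)=\langle1,f_1R_\omega f_2\cdots R_\omega f_k1\rangle=\sum_{j=0}^{k-1}g_j\omega^j .$$
Expanding in powers of $\omega-1$ gives
$$\sum_j\binom jrg_j=\sum_{|J|=r}\ \prod_{\text{blocks }B}p\Big(\prod_{t\in B}f_t\Big).$$
In particular $g_{k-1}=\prod_tp(f_t)$, and comparison with (3.1) yields
$$\prod_tp(f_t)-\ell(f_1,\dots,f_k)=\sum_je_k(j)\,g_j .\tag{4.5}$$

The next lemma estimates (4.5) for functions with values in $[0,1]$. The one after it handles complex functions.

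**Lemma 4.5.** *If $0\le h\le1$ and $a$ is real with $|a|\le1$, then $|\mathcal D[p(h)^{k-1}p(a)]|\le4k\varepsilon_k^2$.*

*Proof.* We use the following case of [15, Theorem 1.4 and Lemma 1.6]. For positive semidefinite matrices $X,Y$, there is a positive measure $\mu$ on $[0,\infty)^2$ such that, for all real $\omega$ and integers $k\ge1$,
$$\operatorname{tr}(\omega X+Y)^k=k(k+1)\int(\omega u+w)^k\,d\mu(u,w).$$

Take $X=h^{1/2}\Pi h^{1/2}$ and $Y=h^{1/2}(I-\Pi)h^{1/2}$. When every $f_t$ equals $h$,
$$\Phi(\omega)=\operatorname{tr}\big[X(\omega X+Y)^{k-1}\big]=\frac1k\frac d{d\omega}\operatorname{tr}(\omega X+Y)^k .$$
The substitution $x=u/(u+w)$ therefore gives
$$\Phi(\omega)=\int_0^1(\omega x+1-x)^{k-1}\,d\nu(x),$$
where $\nu$ is a positive measure of mass $\Phi(1)=p(h^k)\le1$. By (4.5) and Lemma 4.4,
$$|\mathcal D[p(h)^k]|=\Big|\int\mathsf Be_k\,d\nu\Big|\le\varepsilon_k^2 .$$

For $0\le a'\le1$, the polynomial $t\mapsto\mathcal D[p((1-t)h+ta')^k]$ is thus bounded by $\varepsilon_k^2$ on $[0,1]$. Markov's inequality bounds its derivative at $0$ by $2k^2\varepsilon_k^2$, which means
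$$|\mathcal D[p(h)^{k-1}p(a'-h)]|\le2k\varepsilon_k^2 .$$
Apply this to the positive and negative parts of $a$ and subtract. $\square$

Fix $m\ge1$, and let $\Gamma=(I+2m^2\Pi)/(1+2m^2)$. Define $W_p(\eta_1,\dots,\eta_r)$ to be the average, over all orderings of the arguments, of
$$\langle1,\eta_1\Gamma\eta_2\cdots\Gamma\eta_r1\rangle ,$$
with $W_p=1$ when $r=0$. This form is symmetric and multilinear. It is monotone on nonnegative functions, and $W_p(1,\dots,1)=1$.

**Lemma 4.6.** *Let $1\le k\le m$, and let $f_1,\dots,f_k$ be complex functions with $|f_t|\le1$. Suppose that also $|f_t|\le\eta_t$ for $t\le r$, where $0\le r\le k$. Then*
$$\big|\mathcal D[p(f_1)\cdots p(f_k)]\big|\le\varepsilon_k(3m^2)^{r+1}W_p(\eta_1,\dots,\eta_r).$$

*Proof.* Fix an ordering of the factors. By Cauchy–Schwarz and Parseval, (4.5) has modulus at most $\varepsilon_k\max_{|\omega|=1}|\Phi(\omega)|$.

The $r$ distinguished factors split the product defining $\Phi$ into $r+1$ operators. Each such operator $U$ is a product of at most $m$ copies of $R_\omega$ and of multiplications by functions bounded by $1$. We claim that, pointwise,
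$$|Uf|\le|f|+2m^2\,\Pi|f|\le3m^2\,\Gamma|f| .$$
Expand each $R_\omega$ as $I+(\omega-1)\Pi$, and group the terms by the first and last positions at which $\Pi$ is chosen.

- The term with no $\Pi$ is at most $|f|$.
- Each of the at most $m$ terms with a single $\Pi$ is at most $2\Pi|f|$.
- Each of the at most $\binom m2$ other groups is at most $4\Pi|f|$, because the factors between its two projections sum back to a contraction of $L^2(p)$.

This proves the claim. Apply it to all $r+1$ operators and average over the orderings. $\square$

### 4.4. The error in several rows.

For $T\subseteq\mathbb S$, let $\mathcal D_T=\prod_{i\in T}(\mathrm{Id}-\mathcal L_i)$. The next lemma removes the dependence on $N$. There are $\binom Nd$ sets of size $d$, but each enters with a weight that measures how easily the chain reaches it.

**Lemma 4.7.** *Let $P$ be stochastic, $\|b\|\le1$, $s\in\mathbb S$ and $m,d\ge1$. Then*
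$$\sum_{|T|=d}|\mathcal D_T(P^mb)_s|\le(3m)^{7d^2}\max_{\substack{k_1+\dots+k_d\le m\\k_i\ge1}}\ \prod_{i=1}^d\varepsilon_{k_i},$$
*where an empty maximum is zero.*

*Proof.* Since $\mathcal D1=0$, the operator $\mathcal D_T$ annihilates every monomial that omits a row of $T$. So we may assume $d\le m$.

*Step 1: reduce to a walk on $T$.* Fix $T$. Keep the rows in $T$ as variables and give the other rows their true values. Let $(s_t)$ denote the chain. For $|z|=1$ and $j\in T$, define
$$h_j(x)=\sum_{t=0}^mz^t\,\mathbb P_x(s_0,\dots,s_{t-1}\notin T,\ s_t=j),$$
$$h_*(x)=\frac1{m+1}\sum_{t=0}^mz^t\,\mathbb E_x\big[b(s_t);\ s_0,\dots,s_{t-1}\notin T\big].$$
These functions do not involve the rows in $T$. They satisfy $\sum_{j\in T}|h_j|\le1$ and $|h_*|\le1$.

Let $\eta_j(x)$ be the probability that the true chain started at $x$ visits $j$ by time $m$. The function $\eta_j$ does not depend on $T$, and
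$$|h_j|\le\eta_j,\qquad\sum_{j\in\mathbb S}\eta_j\le m+1 .\tag{4.6}$$

Decompose a path according to the successive states $i_1,\dots,i_\kappa\in T$ from which it takes a step. Apart from a term free of the rows in $T$, $(P^mb)_s$ is the coefficient of $z^m$ in
$$(m+1)\sum_{\kappa=1}^m\ \sum_{i_1,\dots,i_\kappa\in T}z^\kappa\,h_{i_1}(s)\,p_{i_1}(h_{i_2})\cdots p_{i_{\kappa-1}}(h_{i_\kappa})\,p_{i_\kappa}(h_*).\tag{4.7}$$
It suffices to bound $\mathcal D_T$ of (4.7) for $|z|=1$. Only words $i_1\dots i_\kappa$ that contain every element of $T$ contribute.

*Step 2: group the words.* Group them by $i_1$, by $i_\kappa$, and by the numbers $\beta_{ij}$ of consecutive pairs $(i,j)$. There are at most $d^2m^{d^2}$ groups, and all words in a group give the same term.

A word is determined by its first letter and the ordered list of successors of each letter. So a group has at most $\prod_{i\in T}\mathsf M(\beta_i)$ words, where
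$$\mathsf M(\beta_i)=\frac{(\sum_j\beta_{ij})!}{\prod_j\beta_{ij}!}.$$
Its term has degree $k_i=\sum_j\beta_{ij}+\mathbf 1\{i=i_\kappa\}\ge1$ in row $i$, and $\sum_ik_i=\kappa\le m$.

*Step 3: bound one group.* Choose a word in the group. The steps at which new letters first appear form a spanning tree $\tau$ of $T$, rooted at $i_1$. Let $C_i$ be the set of children of $i$, let $r_i=|C_i|$, and let $\beta_i'=\beta_i-\mathbf 1_{C_i}\ge0$. Then $\mathsf M(\beta_i)\le m^{r_i}\mathsf M(\beta_i')$. With $\zeta_j$ independent and uniform on the unit circle,
$$\mathsf M(\beta_i')\prod_jp_i(h_j)^{\beta'_{ij}}=\mathbb E_\zeta\Big[\zeta^{-\beta_i'}\,p_i\Big(\sum_{j\in T}\zeta_jh_j\Big)^{\sum_j\beta'_{ij}}\Big].$$
The function $\sum_j\zeta_jh_j$ is bounded by $1$.

Apply Lemma 4.6 in each row $i$, with the $h_j$ for $j\in C_i$ as the distinguished factors. Since $\sum_ir_i=d-1$, the group contributes at most
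$$(m+1)\,m^{d-1}(3m^2)^{2d-1}\,w(\tau)\prod_{i\in T}\varepsilon_{k_i},\qquad 
w(\tau)=\eta_{i_1}(s)\prod_{i\in T}W_{p_i}\big((\eta_j)_{j\in C_i}\big).$$

*Step 4: sum over $T$.* Bound $w(\tau)$ by the sum of $w$ over all rooted spanning trees of $T$. Summing over $T$ then gives the total weight of all rooted trees with $d$ vertices in $\mathbb S$.

Each such tree is a labeling of one of at most $4^d$ rooted plane trees. Fix a plane tree and sum over its labelings, allowing repeated labels and starting from the leaves. By (4.6) and multilinearity, summing over the labels of the $r$ children of a vertex gives at most $(m+1)^r$, whatever the label of that vertex. The root gives at most $m+1$. The total weight is therefore at most $4^d(m+1)^d$.

Collecting the factors and using $d\le m$,
$$d^2m^{d^2}\cdot(m+1)m^{d-1}(3m^2)^{2d-1}\cdot4^d(m+1)^d\le72^dm^{d^2+6d}\le(3m)^{7d^2}.\qquad\square$$

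### 4.5. Proof of the upper bound in Theorem 2.3.

Since $\rho=\gamma/(1+H^{-1/2})^2$ and $\log(1/\gamma)\ge1/H$, the integer $K$ of Algorithm 2 satisfies
$$n\le K\le3n\sqrt H,\qquad\gamma^{K+1}<\rho^n\le\gamma^K .\tag{4.8}$$
If $(3K)^8\rho^{n/10}>1/2$, the zero estimator has bias $H\le2^{10}(3K)^{80}H\rho^n$, as required. Assume from now on that $(3K)^8\rho^{n/10}\le1/2$.

Fix $s$ and $b$ with $\|b\|\le1$, and let $V=\sum_{m\le K}\gamma^m(P^mb)_s$. Expanding $\prod_i\mathcal L_i$ gives
$$\mathbb E(\tilde Gb)_s-v_s=(V-v_s)+\sum_{T\ne\emptyset}(-1)^{|T|}\mathcal D_TV .\tag{4.9}$$
By (4.8), $|V-v_s|\le H\rho^n$.

*Sets of size $d\ge2$.* Use (4.4) with $\lambda=\max(\sqrt2,d/2)$. If $\sum_ik_i\le m\le K$, then (4.8) gives
$$\gamma^m\prod_i\varepsilon_{k_i}\le(2K)^d\gamma^{-(\lambda^2/2-1)K}\rho^{\lambda nd/2}\le(2K)^d\rho^{\,n(1+\lambda d/2-\lambda^2/2)} .$$
The quantity $1+\lambda d/2-\lambda^2/2$ equals $\sqrt2$ for $d=2$ and $1+d^2/8$ for $d\ge3$. In both cases it is at least $1+d^2/10$. Summing Lemma 4.7 over $m\le K$,
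$$\sum_{|T|\ge2}|\mathcal D_TV|\le\rho^n\sum_{d\ge2}\big((3K)^8\rho^{n/10}\big)^{d^2}\le\rho^n .$$

*Sets of size one.* By Lemma 4.7, replacing $V$ with the full series $\sum_{m\ge0}\gamma^m(P^mb)_s$ changes $\sum_i|\mathcal D_{\{i\}}V|$ by at most
$$\sum_{m>K}\gamma^m(3m)^7\le CH(K+H)^7\rho^n .$$
Now regroup the full series by its degree $k$ in row $i$. For $T=\{i\}$, the groups in the proof of Lemma 4.7 are indexed by $k\le m$, and each contributes at most $(3m)^7$. The double series in $m$ and $k$ thus converges absolutely, which justifies the regrouping.

Let $t_i\ge0$ be the hitting time of $i$. The part of degree $k\ge1$ in row $i$ is
$$\gamma^k\,h^{(i)}(s)\,p_i(h^{(i)})^{k-1}p_i(a^{(i)}),$$
where
$$h^{(i)}(x)=\mathbb E_x\gamma^{t_i},\qquad a^{(i)}(x)=\mathbb E_x\sum_{t\le t_i}\gamma^tb(s_t).$$
Neither function involves row $i$. Moreover $0\le h^{(i)}\le1$, $|a^{(i)}|\le H$, and
$$\sum_ih^{(i)}(s)\le\sum_i(A^{-1})_{si}=H .$$
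Apply Lemma 4.5. Then use (4.4) with $\lambda=1$ for $k\le K$, and $\varepsilon_k\le1$ for $k>K$. The total contribution is at most
$$4H^2\sum_{k\ge1}k\gamma^k\varepsilon_k^2\le4H^2\Big(2K^{5/2}\rho^n+\sum_{k>K}k\gamma^k\Big)\le4H^2\big(2K^{5/2}+H(K+H)\big)\rho^n .$$

By (4.8), each part of (4.9) is at most $(2nH)^C\rho^n$ for an absolute constant $C$. This completes the proof. $\square$
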